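# A Short Minimax Analysis of the Thresholding Post-Processed Posterior, with an Application to the Global Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Lee (2021) proposed to infer a sparse covariance matrix by thresholding draws from the inverse-Wishart posterior. Their main theorem states that this procedure attains the minimax rate under the squared spectral norm. We give a short, self-contained proof, which uses one inequality between real numbers and one moment bound for a ratio of chi-square variables. The argument is nonasymptotic and covers every prior allowed in the original statement. It also shows that the statement needs a correction. Hyperparameters of order $o(n)$ can cause a bias larger than the minimax rate, whereas the order $(n\log p)^{1/2}$ is sufficient and cannot be enlarged in general. The same two lemmas give the convergence rate for the global minimum variance portfolio.

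## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from $N_p(0,\Sigma_0)$, where $p$ may be much larger than $n$ and each row of $\Sigma_0$ is sparse. Bickel and Levina (2008a) estimated $\Sigma_0$ by thresholding the sample covariance, and Rothman, Levina and Zhu (2009) treated more general thresholding rules. When the rows lie in a weak $\ell_q$ ball of radius $c_{n,p}$, Cai and Zhou (2012) found the minimax rate under the squared spectral norm. Under growth conditions on $p$ and $c_{n,p}$, it is $c_{n,p}^2(\log p/n)^{1-q}+\log p/n$.

Lee and Lee (2021) gave a Bayesian counterpart. They draw $\Sigma$ from the posterior under the inverse-Wishart prior $IW_p(A_n,\nu_n)$, threshold it at $\gamma(\log p/n)^{1/2}$, and raise its smallest eigenvalue to $\epsilon_n$ if necessary. Call the result $H_\gamma^{(\epsilon_n)}(\Sigma)$. Their main theorem, Theorem 2.1, asserts that

$$
E_{\Sigma_0}E^{\pi^i}\big(\|H_\gamma^{(\epsilon_n)}(\Sigma)-\Sigma_0\|^2\mid \mathbb X_n\big)\le C\Big\{c_{n,p}^2\Big(\frac{\log p}{n}\Big)^{1-q}+\frac{\log p}{n}+\epsilon_n^2\Big\}\tag{1}
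$$

for a large constant $\gamma$ and all large $n$, provided that

$$
(\nu_n-2p)\vee\|A_n\|\vee\log p=o(n).\tag{2}
$$

We refer throughout to the arXiv text and have not compared it with the journal version (Lee and Lee, 2023).

The only proof of (1) that we know is theirs, which adapts that of Cai and Zhou (2012). It attaches an exceptional event to each entry and splits that event according to the sizes of the drawn and true entries. The pieces are then bounded with tail and fourth-moment estimates for inverse-Wishart blocks, imported from Lee, Lee and Lee (2021). Shorter arguments are known for the thresholded sample covariance (Rigollet and Tsybakov, 2012; Wainwright, 2019, Theorem 6.23). They work on the event that all entrywise errors are small, so they bound the loss only with high probability.

Our proof of the covariance bound has no exceptional events. We dominate the thresholding error, for every draw, by deterministic terms plus a high power of the noise. A single application of Minkowski's inequality then bounds the risk.

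Several ingredients are borrowed. Bounding the spectral norm by row sums follows Bickel and Levina (2008a). Comparing the error with the smaller of the signal and the threshold is classical in wavelet estimation (Delyon and Juditsky, 1996) and is also used by Cai and Zhou (2012). Our Lemma A.1 is a variant of this comparison with a polynomial remainder. Polarization is the usual way to reduce sample covariances to chi-square variables (Bickel and Levina, 2008b), and moments of order $\log p$ are a standard substitute for a union bound.

This paper makes three contributions.

- We prove the risk bound from two short lemmas. The only fact about random matrices that we quote is the distribution of a quadratic form in an inverse-Wishart matrix.
- We show that (2) does not imply (1). Our bound holds under (2) and has two additional terms due to the prior, neither of which can be removed. It reduces to (1) when the hyperparameters are $O\{(n\log p)^{1/2}\}$. For diagonal $A_n$, it determines exactly when (1) holds.
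- We deduce the portfolio rate of Lee and Lee (2021), also under corrected hypotheses, from the same lemmas.

Section 2 states the covariance result and Section 3 the portfolio result. Section 4 is a brief discussion. Appendix A contains the whole proof of the main theorem, Appendix B proves the portfolio bound, and Appendix C gives examples concerning the hypotheses.

## 2 The Thresholding Post-Processed Posterior

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a square matrix $M$, $\operatorname{diag}(M)$ is its diagonal part and $\operatorname{diag}^c(M)=M-\operatorname{diag}(M)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means that this holds in both directions. For a random variable $Y$, $\|Y\|_{L^r}=(E|Y|^r)^{1/r}$.

We assume $p\ge2$ and abbreviate

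$$
c=c_{n,p},\qquad \tau=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad d=\nu_n-2p,\qquad m=n+d.
$$

### 2.2 Model and algorithm

Fix $0\le q<1$ and $M_0,M_1>0$. The class $\mathcal G_q=\mathcal G_q(c,M_0,M_1)$ consists of the covariance matrices $\Sigma_0=(\sigma_{0,ij})$ with the following properties:

- $\max_i\sigma_{0,ii}\le M_0$ and $\lambda_{\min}(\Sigma_0)>M_1$;
- in each row, the $j$th largest off-diagonal absolute value $\xi_j$ satisfies $\xi_j^q\le c/j$ for every $j$.

For $q=0$, the second condition means that a row has at most $c$ nonzero off-diagonal entries. In all cases,

$$
\#\{j\ne i:|\sigma_{0,ij}|>x\}\le c\,x^{-q},\qquad x>0.\tag{3}
$$

The initial prior $\pi^i=IW_p(A_n,\nu_n)$ has density proportional to $|\Sigma|^{-\nu_n/2}\exp\{-\operatorname{tr}(\Sigma^{-1}A_n)/2\}$, where $A_n$ is positive definite and $\nu_n>2p$. Write $\mathbb X_n$ for the data and $S_n=n^{-1}\sum_iX_iX_i^T$. The procedure has two steps.

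(a) *Sampling.* Draw $\Sigma=(\sigma_{ij})$ from the posterior $IW_p(A_n+nS_n,\nu_n+n)$.

(b) *Post-processing.* With $h(y)=y\,I(|y|\ge\gamma\tau)$ and $\epsilon_n>0$, compute

$$
H_\gamma(\Sigma)=\big(h(\sigma_{ij})\big),\qquad 
H_\gamma^{(\epsilon_n)}(\Sigma)=H_\gamma(\Sigma)+\big[\epsilon_n-\lambda_{\min}\{H_\gamma(\Sigma)\}\big]_+I_p .
$$

### 2.3 Risk analysis of the post-processed posterior

Let $E$ denote expectation over the data and the posterior draw together. The left side of (1) is the P-risk (Lee and Lee, 2018; Lee, Lee and Lee, 2020),

$$
R_n=E\|H_\gamma^{(\epsilon_n)}(\Sigma)-\Sigma_0\|^2 .
$$

The prior enters our bound through

$$
\beta_n=\frac{\|\operatorname{diag}(A_n)-d\,\Sigma_0\|}{m},\qquad 
\alpha_n=\frac{\|\operatorname{diag}^c(A_n)\|^2}{n^2\tau}.
$$

**Theorem 2.1.** *Let $\Sigma_0\in\mathcal G_q$. Assume that $\|A_n\|\vee 80\log p\le n$ and $\gamma\ge300(2M_0+1)$.*

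*(i) There is a constant $C$, depending only on $q$ and $\gamma$, such that*

$$
\big|R_n^{1/2}-\beta_n\big|\le C\big(c\,\tau^{1-q}+\tau+\epsilon_n+\alpha_n\big).
$$

*(ii) If also $(\nu_n-2p)\vee\|A_n\|\le C_0(n\log p)^{1/2}$, then (1) holds with a constant depending only on $q$, $\gamma$, $M_0$ and $C_0$.*

The proof is in Appendix A.

Condition (2) implies $\|A_n\|\vee 80\log p\le n$ for large $n$, so part (i) covers all the priors of the original theorem. When $\epsilon_n\lesssim c\tau^{1-q}+\tau$, part (ii) gives the minimax rate of Cai and Zhou (2012). Its hypothesis parallels the order $(np)^{1/2}$ that Lee and Lee (2018) require of the hyperparameters for unconstrained covariances.

If $A_n$ is diagonal, then $\alpha_n=0$. By part (i), the bound (1) then holds *if and only if* $\beta_n\lesssim c\tau^{1-q}+\tau+\epsilon_n$.

This shows that the correction to (2) is unavoidable. Consider

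$$
\Sigma_0=I_p,\quad q=0,\quad c=1,\quad M_0=1,\quad M_1=1/2,\quad \epsilon_n=\tau .\tag{4}
$$

The choice $p=n$, $d=1$, $A_n=n^{3/4}I_p$ satisfies (2). Part (i) gives $R_n\asymp n^{-1/2}$ for every large constant $\gamma$, whereas (1) claims $R_n\lesssim(\log n)/n$.

More generally, let $x_n=o(n)$ with $x_n/(n\log p)^{1/2}\to\infty$. Each of the choices $(A_n,d)=(x_nI_p,1)$ and $(A_n,d)=(I_p,x_n)$ gives $\beta_n/\tau\to\infty$, so (1) fails. The order in part (ii) is therefore sharp for both hyperparameters. Example C.1 shows that $\alpha_n$ is needed as well.

## 3 Application to the Global Minimum Variance Portfolio

Let $\mathbf 1$ be the vector of ones. For a positive definite matrix $G$, the minimizer of $w^TGw$ subject to $w^T\mathbf 1=1$ is

$$
w(G)=\frac{G^{-1}\mathbf 1}{\mathbf 1^TG^{-1}\mathbf 1}.
$$

Applying $w$ to the post-processed draws gives a posterior for the portfolio $w(\Sigma_0)$.

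**Theorem 3.1.** *Let $\Sigma_0\in\mathcal G_q$ and fix $\kappa>0$. Assume that*

$$
(\nu_n-2p)\vee\|A_n\|=O(n^{1/2}),\qquad c\tau^{1-q}+\tau\to0,\qquad (np)^{-\kappa}\le\epsilon_n\le\lambda_{\min}(\Sigma_0)/2 .
$$

*If the constant $\gamma$ is large enough in terms of $M_0$ and $\kappa$, then, uniformly in $\Sigma_0$,*

$$
E\,\frac{\|w(H_\gamma^{(\epsilon_n)}(\Sigma))-w(\Sigma_0)\|^2}{\|w(\Sigma_0)\|^2}\lesssim\frac1n+c_{n,p}^2\Big(\frac{\log p}{n}\Big)^{1-q}.
$$

The proof is in Appendix B.

The conclusion is that of Theorem 3.1 of Lee and Lee (2021), but our hypotheses are stronger in three respects. We restrict the size of the hyperparameters, and we bound $\epsilon_n$ from below. Examples C.2 and C.3 show that the conclusion is false without restrictions of these two kinds. We also require $\epsilon_n\le\lambda_{\min}(\Sigma_0)/2$. The factor $1/2$ appears in their proof, though not in their statement.

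## 4 Discussion

The proof of Theorem 2.1 uses only two properties of the thresholding rule: $h(y)=0$ for $|y|<\gamma\tau$, and $|h(y)-y|\le\gamma\tau$ for all $y$. The theorem therefore holds unchanged for the generalized rules of Rothman, Levina and Zhu (2009), including soft thresholding and SCAD. The proof does not use $M_1$, and it does not require $\|\Sigma_0\|$ to stay bounded.

We have not revisited the minimax lower bounds of Cai and Zhou (2012) or Lee and Lee (2021). None of our proofs depends on them.

## Appendix A: Proof of Theorem 2.1 and Related Lemmas

Put $s=\gamma\tau/3$, so that the threshold is $3s$. Decompose the posterior draw as

$$
\Sigma=\Theta+B+Z,\qquad \Theta=\frac{n\Sigma_0+\operatorname{diag}(A_n)}{m},\qquad B=\frac{\operatorname{diag}^c(A_n)}{m},
$$

and denote the entries by $\theta_{ij}$, $b_{ij}$ and $z_{ij}$. Only $Z$ is random. The matrix $\Theta$ is positive definite, and $\|\Theta-\Sigma_0\|=\beta_n$.

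**Lemma A.1.** *For all real $\theta,b,z$ and all $k\ge1$,*

$$
|h(\theta+b+z)-\theta|\le5\big\{(|\theta|\wedge s)+b^2/s+s|z/s|^k\big\}.
$$

*Proof.* By scaling, assume $s=1$. Let $x=\max\{|\theta|\wedge1,|b|,|z|\}$. If $x<1$, then $|\theta+b+z|<3$, so the left side equals $|\theta|=|\theta|\wedge1$. If $x\ge1$, the left side is at most $3+|b|+|z|\le5x$, and one of the three terms in braces is at least $x$. ∎

For the next lemma we use a textbook fact (Muirhead, 1982, Theorem 3.2.12; Gupta and Nagar, 2000, Section 3.4). If $M\sim IW_p(\Psi,\nu)$ with $\nu>2p$, and $u\neq0$ is fixed, then $u^T\Psi u/u^TMu\sim\chi^2_{\nu-2p}$.

**Lemma A.2.** *Let $K=16(2M_0+1)$. If $\|A_n\|\le n$, then for all $i,j$ and every integer $1\le k\le n/16$,*

$$
\|z_{ij}\|_{L^{2k}}\le K(k/n)^{1/2}.
$$

*Proof.* We first recall that, for $Y\sim\chi^2_f$ and an integer $2\le r\le f/4$,

$$
\|1/Y\|_{L^r}\le2/f,\qquad \|Y-f\|_{L^r}\le2(rf)^{1/2}.\tag{A.1}
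$$

The first bound follows from $EY^{-r}=\prod_{l=1}^r(f-2l)^{-1}$. For the second, take $t=(r/f)^{1/2}/2\le1/4$. Then $Ee^{\pm t(Y-f)}=\{e^{\mp2t}/(1\mp2t)\}^{f/2}\le e^{2ft^2}=e^{r/2}$. Since $|x|^r\le\{r/(et)\}^r(e^{tx}+e^{-tx})$, we get $E|Y-f|^r\le2e^{-r/2}\{2(rf)^{1/2}\}^r$, as required.

With $u_\pm=(e_i\pm e_j)/2$, where $e_i$ is the $i$th coordinate vector, we have $z_{ij}=u_+^TZu_+-u_-^TZu_-$. Let $u$ be a nonzero one of these two vectors, and put

$$
\sigma=u^T\Sigma_0u\le M_0,\qquad \mu=(u^TA_nu+n\sigma)/m\le M_0+1 .
$$

By normality, $U=n\,u^TS_nu/\sigma\sim\chi^2_n$. By the fact above, applied conditionally on the data, $V=u^T(A_n+nS_n)u/u^T\Sigma u\sim\chi^2_m$. Hence

$$
u^TZu=\frac{u^TA_nu+\sigma U}{V}-\mu=\frac{\sigma(U-n)-\mu(V-m)}{V}.
$$

The Cauchy–Schwarz inequality and (A.1) with $r=4k$ give

$$
\|u^TZu\|_{L^{2k}}\le(\sigma+\mu)\cdot4(km)^{1/2}\cdot\frac2m\le\frac K2\Big(\frac kn\Big)^{1/2}.
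$$

Adding the bounds for $u_+$ and $u_-$ proves the lemma. ∎

**Proof of Theorem 2.1.** Let $k=\lceil3\log p\rceil$, so that $k\le5\log p\le n/16$, and define

$$
N=s\sum_{i,j}|z_{ij}/s|^k .
$$

Our assumption on $\gamma$ implies $\gamma\ge3e\sqrt5\,K$. Lemma A.2 therefore gives $\|z_{ij}\|_{L^{2k}}\le\sqrt5K\tau\le s/e$. By Minkowski's inequality,

$$
\|N\|_{L^2}\le s\,p^2e^{-k}\le s/p.\tag{A.2}
$$

In each row we have $\sum_jb_{ij}^2\le\|B\|^2$ and, by (3),

$$
\sum_{j\ne i}(|\sigma_{0,ij}|\wedge s)=\int_0^s\#\{j\ne i:|\sigma_{0,ij}|>x\}\,dx\le\frac{c\,s^{1-q}}{1-q}.\tag{A.3}
$$

Let $\Delta=H_\gamma(\Sigma)-\Theta$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, and $|\theta_{ij}|\le|\sigma_{0,ij}|$ for $j\neq i$. Summing Lemma A.1 along a row thus gives

$$
\|\Delta\|\le5(s+\rho+N),\qquad\text{where}\quad\rho=\frac{c\,s^{1-q}}{1-q}+\frac{\|B\|^2}{s}.\tag{A.4}
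$$

Since $\Theta$ is positive definite, $\lambda_{\min}\{H_\gamma(\Sigma)\}\ge-\|\Delta\|$. Hence $\|H_\gamma^{(\epsilon_n)}(\Sigma)-\Theta\|\le2\|\Delta\|+\epsilon_n$, as in Lee, Lee and Lee (2021). By (A.2) and (A.4),

$$
\big|R_n^{1/2}-\beta_n\big|\le\big(E\|H_\gamma^{(\epsilon_n)}(\Sigma)-\Theta\|^2\big)^{1/2}\le10(2s+\rho)+\epsilon_n .\tag{A.5}
$$

This proves (i), because $s=\gamma\tau/3$ and $\|B\|^2/s\le3\alpha_n/\gamma$.

In (ii), the hypothesis reads $d\vee\|A_n\|\le C_0n\tau$, so $\alpha_n\le4C_0^2\tau$. The bound (A.3) with $M_0$ in place of $s$ gives $\|\Sigma_0\|\le M_0+cM_0^{1-q}/(1-q)$. Since $\tau\le1$,

$$
\beta_n\le C_0\tau(1+\|\Sigma_0\|)\lesssim\tau+c\tau^{1-q}.
$$

Now (1) follows from (i). ∎

## Appendix B: Proof of Theorem 3.1

**Lemma B.1.** *For positive definite matrices $G$ and $G_0$,*

$$
\|w(G)-w(G_0)\|\le\|(G-G_0)\,w(G_0)\|/\lambda_{\min}(G).
$$

*Proof.* The vector $v=w(G)-w(G_0)$ is orthogonal to $\mathbf 1$, while $Gw(G)$ and $G_0w(G_0)$ are multiples of $\mathbf 1$. Therefore $\lambda_{\min}(G)\|v\|^2\le v^TGv=-v^T(G-G_0)w(G_0)$. Apply the Cauchy–Schwarz inequality. ∎

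**Proof of Theorem 3.1.** Keep the notation of Appendix A and take $n$ large. Put $\delta=n^{-1/2}+c\tau^{1-q}$. The hypotheses and the bound $\|\Sigma_0\|\lesssim1+c$ give $\beta_n+\rho\lesssim\delta\to0$ and $s\to0$.

Fix an integer $\ell\ge2\kappa+1$ and let $\gamma\ge300(2M_0+1)\ell^{1/2}$. Lemma A.2 with $k\ell$ in place of $k$ gives $\|z_{ij}\|_{L^{2k\ell}}\le s/e$. As in (A.2),

$$
\|N\|_{L^{2\ell}}\le s/p\lesssim(np)^{-1/2}.\tag{B.1}
$$

Write

$$
G=H_\gamma^{(\epsilon_n)}(\Sigma),\quad F=H_\gamma(\Sigma)-\Sigma_0,\quad \lambda=\lambda_{\min}(\Sigma_0),\quad u=\frac{w(\Sigma_0)}{\|w(\Sigma_0)\|},
$$

and let $L=\|w(G)-w(\Sigma_0)\|/\|w(\Sigma_0)\|$. Since $\lambda>M_1$, (A.4) gives $\|F\|\le\beta_n+\|\Delta\|\le\lambda/4+5N$.

If $N\le\lambda/20$, then $\lambda_{\min}\{H_\gamma(\Sigma)\}\ge\lambda/2\ge\epsilon_n$. No adjustment is made, and Lemma B.1 gives $L\le2\|Fu\|/\lambda$.

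If $N>\lambda/20$, then $\|F\|\le10N$. The adjustment has norm at most $\|F\|$, because $\epsilon_n\le\lambda$. Lemma B.1 now gives $L\le20N/\epsilon_n\le(\lambda/\epsilon_n)(20N/\lambda)^\ell$.

In both cases,

$$
L\lesssim\|Fu\|+N^\ell/\epsilon_n .
$$

By (B.1), the last term has $L^2$ norm $\lesssim(np)^{\kappa-\ell/2}\le n^{-1/2}$.

For the first term, note that the summand $s$ in (A.4) comes from the diagonal alone. Thus $\|\operatorname{diag}^c(\Delta)\|\le5(\rho+N)$, and

$$
\|Fu\|\le\beta_n+5(\rho+N)+\|\operatorname{diag}(\Delta)u\| .
$$

We have $b_{ii}=0$ and $\theta_{ii}\ge nM_1/m\ge6s$. If $\sigma_{ii}$ is kept, then $\Delta_{ii}=z_{ii}$. If it is set to zero, then $|z_{ii}|\ge\theta_{ii}/2=|\Delta_{ii}|/2$. Lemma A.2 with $k=1$ therefore gives

$$
E\|\operatorname{diag}(\Delta)u\|^2\le4\sum_iu_i^2\,Ez_{ii}^2\le4K^2/n .
$$

Combining these bounds, $\|L\|_{L^2}\lesssim\delta$. ∎

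## Appendix C: Examples Concerning the Hypotheses

The proofs above do not use these examples. In each one we take the setting (4) with $d=1$ and a fixed $\gamma$ as in Theorem 2.1, except that $\epsilon_n$ varies in Example C.3.

**Example C.1 (the term $\alpha_n$ is attained).** Let $p=3^r\asymp n^{1/2}$, and index the coordinates by $(\mathbb Z/3\mathbb Z)^r$. Put $W_{xy}=\cos(2\pi\,x\cdot y/3)$. This is the real part of a Fourier matrix, so $\|W\|\le p^{1/2}$. Its entries are $1$ or $-1/2$, and each row contains at least $p/3$ ones.

The matrix $A_n=4sm(W+2p^{1/2}I_p)$ is positive definite and satisfies (2). It gives $\beta_n\lesssim p^{1/2}\tau$, $\alpha_n\lesssim p\tau$, and $b_{ij}\in\{4s,-2s\}$ for $i\ne j$.

By (A.2), with probability at least $1-p^{-2}$ we have $N<s$, and hence $|z_{ij}|<s$ for all $i,j$. Thresholding then keeps exactly those off-diagonal entries with $b_{ij}=4s$, and each of them exceeds $3s$. Consequently,

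$$
2\|H_\gamma^{(\epsilon_n)}(\Sigma)-I_p\|\ge\|\operatorname{diag}^c\{H_\gamma(\Sigma)\}\|\ge(p-3)s .
$$

So $R_n^{1/2}\gtrsim p\tau$. Since $\beta_n$, $\tau$ and $\epsilon_n$ are all $o(p\tau)$, Theorem 2.1(i) yields $R_n^{1/2}\asymp\alpha_n$.

**Example C.2 (condition (2) does not give the portfolio rate).** Let $p=2n$. Let $A_n$ be diagonal, with half of its diagonal entries equal to $n^{3/4}$ and the rest equal to $1$. Direct calculation gives $\|w(\Theta)-w(I_p)\|\asymp n^{-1/4}\|w(I_p)\|$.

By (A.5) and Lemma B.1 with $G_0=\Theta$,

$$
\|w(H_\gamma^{(\epsilon_n)}(\Sigma))-w(\Theta)\|=O_P(\tau)\,\|w(I_p)\| .
$$

The portfolio risk is therefore at least of order $n^{-1/2}$, which exceeds $(\log n)/n$.

**Example C.3 ($\epsilon_n$ cannot be arbitrarily small in Theorem 3.1).** Fix $n$, $p=3$ and any $A_n$. Consider the positive definite matrix

$$
\Sigma^*=\gamma\tau\begin{pmatrix}3.9&2&0.5\\2&1.9&2\\0.5&2&3.9\end{pmatrix}.
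$$

Thresholding removes only the two entries $0.5\gamma\tau$. The resulting matrix has eigenvectors $(1,-2,1)^T$, $(1,0,-1)^T$ and $\mathbf 1$, with eigenvalues $-0.1\gamma\tau$, $3.9\gamma\tau$ and $5.9\gamma\tau$.

Near $\Sigma^*$, the unit eigenvector $v$ for the smallest eigenvalue of $H_\gamma(\Sigma)$ can be chosen smoothly in $\Sigma$. At $\Sigma^*$, the function $\mathbf 1^Tv$ vanishes, and its derivative in $\sigma_{22}$ is $-v_2/(6\gamma\tau)\ne0$. The posterior density is positive and continuous, so $(\mathbf 1^Tv)^{-2}$ has infinite expectation over a small neighbourhood of $\Sigma^*$.

Almost everywhere on that neighbourhood, $w(H_\gamma^{(\epsilon)}(\Sigma))\to v/(\mathbf 1^Tv)$ as $\epsilon\downarrow0$. By Fatou's lemma, the portfolio risk tends to infinity. Any sequence $\epsilon_n$ that decreases fast enough therefore violates the conclusion of Theorem 3.1.
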